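\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}

\title{Teacher Supervision through a Fixed Representation:\\
The Exact Risk from a Plane Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear student may see its inputs through a fixed representation and learn from a mixture of outcomes and teacher targets. Sudjianto and Burakov computed its exact risk under Gaussian design, taking the variance factor $r/(n-r-1)$, for $n$ observations and $r$ features, from the mean of the inverse Wishart distribution. We prove their theorem in full without that result and without finding the distribution of any statistic. Rotating the test input into a training input preserves the law of the design, so the weight of that observation in the prediction has a derivative of mean zero. Summing over the observations shows that the variance factor solves $nx=r+(r+1)x$. One derivative and one monotone limit replace the whitening, block inversion, chi-squared law and gamma integral of the usual elementary derivation. A short proof of the same authors' probit calibration formula is included.
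\end{abstract}

\section{Introduction}\label{sec:intro}
A student with a frozen backbone maps each input to $r$ fixed features and fits a linear head to $n$ training targets. When the targets mix observed outcomes with the outputs of a teacher, its error depends on the signal that the features miss, on the bias of the teacher and on the sampling noise in the head. The main theorem of Sudjianto and Burakov \cite[Theorem~4.3]{sb} gives this error exactly for Gaussian inputs. The bias terms come from an orthogonal projection. The difficulty lies in the factor $r/(n-r-1)$ that multiplies the noise, for which they cite the mean of an inverse Wishart matrix \cite{anderson,muirhead}.

The factor is classical. Breiman and Freedman \cite{breiman} obtain it for regression on a subset of Gaussian predictors, with the omitted predictors acting as noise; see also \cite[Theorem~1]{belkin}. The most elementary derivation that we know is written out by Sellke and Yin \cite[Lemmas~2.3, 3.1, 3.5 and Proposition~3.6]{sellke}. It whitens the design, reduces by symmetry to one diagonal entry of the inverse Gram matrix, evaluates that entry by block inversion, recognizes a projector of rank $n-r+1$, deduces a chi-squared law and integrates the reciprocal against its density. We use none of these steps. We differentiate one prediction weight along a rotation of two observations and obtain a linear equation for the factor.

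The argument draws on earlier ideas. Differentiating along a rotation that preserves a law is a device due to Stein \cite{stein}; see also \cite[Sec.~5]{meckes}. Obtaining inverse moments from a linear equation is the method of the Stein--Haff identity \cite{haff}, which integrates by parts against the Wishart density. Our equation is a relative of that identity in which neither a density nor the covariance matrix appears. Mourtada \cite[Sec.~2.2]{mourtada} expresses the least-squares risk through the leverage of the test input and, by exchanging that input with the training inputs, proves the lower bound $r/(n-r+1)$ for the factor under a general design. We replace the exchange by a continuous rotation, which the Gaussian law permits, and obtain the exact value. We have not seen this derivation elsewhere. The formulas it proves are known.

Section~\ref{sec:estimands} defines the model. Section~\ref{sec:regression} computes the expected leverage of a test input (Lemma~\ref{lem:rotation}), and Section~\ref{sec:rep} deduces the risk formula (Theorem~\ref{th:risk}). Section~\ref{sec:probit} proves the other theorem of \cite{sb}, on calibration, and Section~\ref{sec:limits} states the limits of the method. No proof relies on a result from the works cited.

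\section{Model and estimand}\label{sec:estimands}
Let $X_0,X_1,\ldots,X_n$ be independent $N_d(0,\Sigma)$ vectors with $\Sigma\succ0$, where $X_0$ is the test input. For $1\le i\le n$ the outcome, the teacher output and the training target are
\[
Y_i=X_i^\top\beta+\varepsilon_i,\qquad T_i=X_i^\top\gamma+\xi_i,\qquad V_i=(1-\lambda)Y_i+\lambda T_i,
\]
with $\lambda$ fixed. The pairs $(\varepsilon_i,\xi_i)$ are centered Gaussian with variances $\sigma^2,\tau^2$ and covariance $\omega$. They may be degenerate, and they are independent of one another and of the inputs.

The student sees $Z_i=AX_i$, where $A\in\R^{r\times d}$ is fixed and has rank $r\ge1$. The covariance $C_A=A\Sigma A^\top$ is nonsingular, so each $Z_i$ avoids any given proper subspace almost surely. For $n\ge r$ the Gram matrix $W=\sum_{i=1}^nZ_iZ_i^\top$ is therefore almost surely invertible. The fitted head and its excess risk are
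\[
\widehat w_\lambda=W^{-1}\sum_{i=1}^nZ_iV_i,\qquad
\mathcal E_{A,\lambda}=\E\big[(Z_0^\top\widehat w_\lambda-X_0^\top\beta)^2\big].
\]
In the notation of \cite{sb}, the retained and discarded parts of the two coefficients are
\[
w_*=C_A^{-1}A\Sigma\beta,\quad u_\beta=\beta-A^\top w_*,\qquad
w_\gamma=C_A^{-1}A\Sigma\gamma,\quad u_\gamma=\gamma-A^\top w_\gamma,
\]
and the risk is expressed through
\[
B_A=u_\beta^\top\Sigma u_\beta,\quad G_A=u_\gamma^\top\Sigma u_\gamma,\quad S_A=u_\beta^\top\Sigma u_\gamma,\quad
D_A=(w_\gamma-w_*)^\top C_A(w_\gamma-w_*).
\]
The definitions give $A\Sigma u_\beta=A\Sigma u_\gamma=0$. That is, $X_i^\top u_\beta$ and $X_i^\top u_\gamma$ are uncorrelated with $Z_i$.

\section{Leverage with Gaussian random design}\label{sec:regression}
Call $q=Z_0^\top W^{-1}Z_0$ the leverage of the test input. Sums over $i$ run from $1$ to $n$.

\begin{lemma}[Expected leverage]\label{lem:rotation}
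If $n>r+1$, then $\E q=r/(n-r-1)$.
\end{lemma}
\begin{proof}
For $\rho>0$ put $R=(W+\rho I)^{-1}$ and $h_{jk}=Z_j^\top RZ_k$. Fix $i\ge1$ and replace $(Z_0,Z_i)$ by
\[
(Z_0\cos\theta+Z_i\sin\theta,\ Z_i\cos\theta-Z_0\sin\theta).
\]
This preserves the joint law of $Z_0,\ldots,Z_n$, so $\E h_{0i}$ does not depend on $\theta$. The derivatives in $\theta$ are $\dot Z_0=Z_i$, $\dot Z_i=-Z_0$ and $\dot R=-R\dot WR=R(Z_0Z_i^\top+Z_iZ_0^\top)R$, whence
\[
\dot h_{0i}=h_{ii}-h_{00}+h_{00}h_{ii}+h_{0i}^2 .
\]
Every $|h_{jk}|$ is at most $\rho^{-1}\sum_{l=0}^n\|Z_l\|^2$, which is square integrable and free of $\theta$. We may thus differentiate under the expectation, and $\E\dot h_{0i}=0$. Summing over $i$ gives
\begin{equation}\label{eq:balance}
n\,\E h_{00}=\E\Big[(1+h_{00})\sum_ih_{ii}+\sum_ih_{0i}^2\Big].
\end{equation}
In a basis that diagonalizes $W$ one reads off that, as $\rho\downarrow0$,
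\[
\sum_ih_{ii}=\operatorname{tr}(RW)\uparrow r,\qquad
h_{00}\uparrow q,\qquad
h_{00}\ge\sum_ih_{0i}^2=Z_0^\top RWRZ_0\uparrow q .
\]
The right side of \eqref{eq:balance} is therefore at most $r+(r+1)\E h_{00}$, so $\E h_{00}\le r/(n-r-1)$. By monotone convergence $\E q$ is finite and \eqref{eq:balance} becomes
\begin{equation}\label{eq:linear}
n\,\E q=r+(r+1)\,\E q .\qedhere
\end{equation}
\end{proof}

The parameter $\rho$ serves only to establish integrability. The algebra consists of the formula for $\dot h_{0i}$ and the two identities $\sum_ih_{ii}=r$ and $\sum_ih_{0i}^2=q$ at $\rho=0$. Equation~\eqref{eq:linear} also explains the condition on $n$. Monotone convergence gives it for $n=r$ and $n=r+1$ as well, where it has no finite nonnegative solution, so $\E q=\infty$ in those cases.

\section{Fixed representations and mixed supervision}\label{sec:rep}
\begin{theorem}[Exact risk {\cite[Theorem~4.3]{sb}}]\label{th:risk}
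If $n>r+1$, then
\begin{equation}\label{eq:risk}
\mathcal E_{A,\lambda}=B_A+\lambda^2D_A+\frac{r}{n-r-1}\,s_\lambda^2,
\end{equation}
where
\[
s_\lambda^2=(1-\lambda)^2(B_A+\sigma^2)+\lambda^2(G_A+\tau^2)+2\lambda(1-\lambda)(S_A+\omega).
\]
\end{theorem}
\begin{proof}
Put $w=(1-\lambda)w_*+\lambda w_\gamma$. The residual
\[
e_i=V_i-Z_i^\top w=(1-\lambda)(X_i^\top u_\beta+\varepsilon_i)+\lambda(X_i^\top u_\gamma+\xi_i)
\]
has mean zero and variance $s_\lambda^2$, and it is uncorrelated with $Z_i$. As all these variables are jointly Gaussian, $e_1,\ldots,e_n$ are independent of each other and of $(X_0,Z_1,\ldots,Z_n)$. Substituting $V_i=Z_i^\top w+e_i$ in the definition of $\widehat w_\lambda$ gives
\[
Z_0^\top\widehat w_\lambda-X_0^\top\beta=\Delta+\sum_i(Z_0^\top W^{-1}Z_i)\,e_i,\qquad
\Delta=\lambda Z_0^\top(w_\gamma-w_*)-X_0^\top u_\beta .
\]
The squares of the weights $Z_0^\top W^{-1}Z_i$ sum to $q$, so averaging first over the $e_i$ yields $\mathcal E_{A,\lambda}=\E\Delta^2+s_\lambda^2\,\E q$. The two terms of $\Delta$ are centered and uncorrelated, so $\E\Delta^2=\lambda^2D_A+B_A$. Lemma~\ref{lem:rotation} supplies $\E q$.
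\end{proof}

The residual $e_i$ is the one used in \cite{sb}, and it extends the treatment of omitted predictors in \cite{breiman}. Here the test input is held fixed while the residuals are averaged out. This leaves the scalar $q$ to which the rotation applies, and neither the law of the fitted coefficient nor the mean of a random matrix is needed.

The regression results that precede the theorem in \cite{sb} are special cases of \eqref{eq:risk}. The choice $A=I_d$ gives the risk in their Proposition~3.3, and with $\lambda=0$ or $\lambda=1$ it gives the risks in their Lemma~3.1 and Proposition~3.2. A general $A$ with $\lambda=0$ gives their Proposition~4.1.

\section{Calibration under a Gaussian-probit model}\label{sec:probit}
The second theorem of \cite{sb} needs only the independence of a Gaussian residual. Let $X\sim N_d(0,\Sigma)$ and $Y=\1\{a^\top X+\zeta>0\}$, where $\zeta$ is standard normal and independent of $X$. A teacher forecasts $P=\Phi(b^\top X)$. Put $v_a=a^\top\Sigma a$, $v_b=b^\top\Sigma b$ and $c=a^\top\Sigma b$.

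\begin{theorem}[Calibration curve {\cite[Theorem~5.3]{sb}}]\label{th:cal}
If $v_b>0$, then for $p\in(0,1)$,
\[
\Pr(Y=1\mid P=p)=\Phi\big(\kappa\,\Phi^{-1}(p)\big),\qquad \kappa=\frac{c/v_b}{\sqrt{1+v_a-c^2/v_b}} .
\]
In particular $\kappa=1/k$ when $b=ka$ with $k>0$.
\end{theorem}
\begin{proof}
Write $a^\top X+\zeta=(c/v_b)\,b^\top X-e$. The centered Gaussian variable $e$ has variance $1+v_a-c^2/v_b\ge1$ and is uncorrelated with $b^\top X=\Phi^{-1}(P)$, hence independent of $P$. The formula follows because $Y=1$ exactly when $e<(c/v_b)\Phi^{-1}(P)$. For $b=ka$, substitute $c=kv_a$ and $v_b=k^2v_a$.
\end{proof}

This is the familiar rescaling of a probit coefficient by an omitted Gaussian variable \cite{yatchew}. Projecting the latent variable together with its noise saves the step in \cite{sb} that averages $\Phi$ over a conditional Gaussian law.

\section{Scope and limitations}\label{sec:limits}
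Theorem~\ref{th:risk} has the hypotheses and the conclusion of the original. It covers every positive definite $\Sigma$, every representation of full row rank, correlated or degenerate errors, teachers that use discarded directions and every $n\ge r+2$. The simplification is in the variance factor, so the relevant comparison is with the proof in \cite{sb} together with a proof of the inverse-Wishart mean that it cites.

The classical derivation also finds the law of a diagonal entry of $W^{-1}$, which is useful for tail bounds. Lemma~\ref{lem:rotation} finds only the expectation that the risk requires. The rotation does not preserve the law of independent non-Gaussian observations, so the argument does not extend to the uniform and multivariate-$t$ designs simulated in \cite{sb}. Nonlinear teachers and representations fitted to the same sample remain outside the theorem.

\section{Conclusion}\label{sec:conclusion}
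The exact risk of a linear student under mixed supervision follows from two basic properties of Gaussian vectors. Uncorrelated components are independent, which reduces the risk to a squared bias plus the residual variance times the expected leverage. Two independent centered copies can be rotated into each other, which forces the expected leverage to satisfy \eqref{eq:linear}.

\begin{thebibliography}{99}
\bibitem{anderson} T.~W. Anderson. \emph{An Introduction to Multivariate Statistical Analysis}, 3rd edition. Wiley, 2003.

\bibitem{belkin} M.~Belkin, D.~Hsu and J.~Xu. Two models of double descent for weak features. \emph{SIAM Journal on Mathematics of Data Science}, 2:1167--1180, 2020. arXiv:1903.07571.

\bibitem{breiman} L.~Breiman and D.~Freedman. How many variables should be entered in a regression equation? \emph{Journal of the American Statistical Association}, 78:131--136, 1983.

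\bibitem{haff} L.~R. Haff. An identity for the Wishart distribution with applications. \emph{Journal of Multivariate Analysis}, 9:531--544, 1979.

\bibitem{meckes} E.~S. Meckes and M.~W. Meckes. The central limit problem for random vectors with symmetries. \emph{Journal of Theoretical Probability}, 20:697--720, 2007. arXiv:math/0505618.

\bibitem{mourtada} J.~Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Annals of Statistics}, 50:2157--2178, 2022. arXiv:1912.10754.

\bibitem{muirhead} R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem{sellke} M.~Sellke and S.~Yin. On learning-curve monotonicity for maximum likelihood estimators. arXiv:2512.10220, 2025.

\bibitem{stein} C.~Stein. The accuracy of the normal approximation to the distribution of the traces of powers of random orthogonal matrices. Technical Report 470, Department of Statistics, Stanford University, 1995.

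\bibitem{sb} A.~Sudjianto and D.~Burakov. Teacher supervision, fixed representations and calibration: exact risk calculations for candidate-scoring decision models. arXiv:2610.26797, 2026.

\bibitem{yatchew} A.~Yatchew and Z.~Griliches. Specification error in probit models. \emph{Review of Economics and Statistics}, 67:134--139, 1985.
\end{thebibliography}

\end{document}
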